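# Selecting an Adjustment Set with a Trial That Omits Its Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized treatment decisions often rely on covariates that appear in health records but not in randomized trials. A trial can still be used to choose among such covariates: one adjusts the records for each candidate set, and keeps a set whose predictions agree with the trial. We ask how large the trial must be for this search to work. With $M$ candidate sets and $m$ treatment-by-stratum cells in the trial, we show that the cost of searching is $M^{2/m}$, in place of the $\log M$ familiar from multiple testing. For almost every observational distribution with $p$ omitted covariates, each of the $2^p$ subsets gives the only adjustment set of some faithful causal model. Every method then needs on the order of $4^{p/m}$ patients, even with unlimited observational data. After a small random perturbation of any distribution whose conditional probabilities are bounded away from zero, this number also suffices, up to a polynomial factor. The transition is all-or-nothing: with fewer patients, no method classifies the covariates appreciably better than chance. When the trial has enough strata for a polynomial sample to suffice, the search can remain nearly as hard as random subset sum.

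## 1 INTRODUCTION

To choose a treatment $X$ for a patient, we would like to predict the outcome $Y|do(X)$ from the patient's pre-treatment covariates. Observational records contain many covariates, but it is rarely known which of them should be adjusted for. Leaving out a confounder causes bias, and so does conditioning on a collider. A randomized trial avoids both problems, but usually records few covariates.

Triantafillou, Jabbari and Cooper (2023) proposed to let the trial choose the adjustment set. If a set is valid, the adjustment formula predicts the outcome rates of the trial from the observational data, even when the trial did not record the variables in the set. Their `Overlap` algorithm scores candidate subsets by the quality of this prediction. They prove that the score is consistent for sets that the trial records in full, and leave sets with omitted covariates open.

We study a question that consistency would not answer: *how many patients does a trial need in order to choose among covariates that it did not record?*

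Two scenarios show the difficulty. In the first, there is one omitted covariate $V$, which is either a confounder, $X\leftarrow V\to Y$, or a collider, $X\leftrightarrow V\leftrightarrow Y$. The adjusted and unadjusted estimates differ, and a trial that records only $X$ and $Y$ can tell which is right. In the second, there are twenty such covariates, and about a million candidate sets. A multiple-testing correction suggests a trial roughly twenty times larger. We show that at least 262,144 patients are needed to succeed half of the time, however strong the associations are.

The reason is crowding. Each of the $M$ candidates predicts a point in $[0,1]^m$, so most of these points have a neighbor within about $M^{-1/m}$. Resolving that distance takes about $M^{2/m}$ patients.

Our contributions are:

1. We prove a lower bound of this order at every positive observational distribution, for every method and trial design. Below the bound, `Overlap` confidently accepts many invalid sets.
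2. We give a matching upper bound, up to a polynomial factor, for randomly perturbed distributions. The exponent does not depend on the distribution being perturbed. Each additional recorded binary covariate halves it.
3. We show that below the threshold the trial does not even identify the set approximately.
4. We reduce random subset sum to the search, in a regime where a trial of polynomial size determines the answer.

Section 2 fixes the setting and Section 3 states the results. Section 4 relates them to earlier work, and Section 5 works out examples. All proofs are in the Appendix.

## 2 PRELIMINARIES

The treatment $X$ and outcome $Y$ take values in $\{0,1\}$, and all covariates are pre-treatment. The discrete covariates $\mathbf V_b$ are recorded in both data sets, and we call a configuration $b$ of them a *stratum*. The covariates $V_1,\dots,V_p\in\{-1,1\}$ are recorded only in the observational data. A *cell* is a pair $j=(x,b)$, and $m$ is the number of cells. A trial with $k$ binary covariates has $m=2^{k+1}$.

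Both data sets come from one causal Bayesian network, which may have latent variables. We summarize it by its acyclic directed mixed graph (ADMG). The observational distribution $P$ is strictly positive, and we give it to every method exactly. This corresponds to unlimited observational data.

A subset $S\subseteq[p]$ stands for the covariate set $\mathbf V_b\cup\{V_i:i\in S\}$. We call $S$ *valid* if this is an adjustment set, that is, if it blocks all backdoor paths from $X$ to $Y$. The *adjusted means* of $S$ form the vector $\psi_S\in[0,1]^m$ given by

$$\psi_S(x,b)=\sum_{v_S}P(Y=1\mid x,b,v_S)\,P(v_S\mid b).\tag{1}$$

If $S$ is valid, then $P(Y=1\mid do(x),b)=\psi_S(x,b)$.

We call a model *faithful* if it satisfies two assumptions of Triantafillou et al. (2023). First, the conditional independences of $P$ are exactly the m-separations of the ADMG. Second, the adjustment formula, marginal or stratified, holds only for adjustment sets (*adjustment faithfulness*).

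A trial enrolls at most $N$ patients. The cell of each patient is chosen by a rule that may depend on $P$, on earlier data, and on independent randomness. This covers simple, stratified and adaptive designs. A patient in cell $(x,b)$ has $Y=1$ with probability $P(Y=1\mid do(x),b)$, independently of the past.

A method searches a family $\mathcal F$ of $M$ subsets of $[p]$. Exhaustive search has $M=2^p$.

## 3 THE SAMPLE SIZE OF THE SEARCH

We first show that the observational data can leave every candidate open. We then determine how many patients are needed to decide among the candidates, and finally consider the cost of computing the answer.

### 3.1 Realizing Every Candidate Set

For a function $h(v)=\sum_T\hat h_T\prod_{i\in T}v_i$ on $\{-1,1\}^p$, write $\|h\|_*=\sum_T2^{|T|}|\hat h_T|$.

**Theorem 1.** *Let $P$ be strictly positive.*

*(a) For every $S\subseteq[p]$ there is a causal model $\mathcal M_S$ that induces $P$ and in which $S$ gives the only adjustment set. For Lebesgue-almost every $P$, all $2^p$ of these models are faithful.*

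*(b) Suppose that the $V_i$ are independent uniform signs, independent of $\mathbf V_b$, and that for all $x,b$,*

$$\|P(x\mid b,\cdot)-\tfrac12\|_*\le\tfrac14,\qquad \|P(Y=1\mid x,b,\cdot)-\tfrac12\|_*<\tfrac16 .$$

*Then for every $S$, $P$ is also induced by a model whose only edges are $X\to Y$, $X\leftarrow\mathbf V_b\to Y$, $X\leftarrow V_i\to Y$ for $i\in S$, and $X\leftrightarrow V_i\leftrightarrow Y$ for $i\notin S$. Here $\mathbf V_b$ is treated as one vertex.*

The graphs in (a) are complete. Part (b) shows that the ambiguity also occurs in the sparse graphs of the introduction, where $S$ again gives the only adjustment set.

### 3.2 Bounding the Success of Any Method

We allow a method to return a list of sets that it considers acceptable.

**Theorem 2.** *Fix $P$ and $\mathcal F$. Draw $S$ uniformly from $\mathcal F$, and run the trial in any model that induces $P$ and in which $S$ is valid. For every design, every method returning a list $\mathcal L\subseteq\mathcal F$, and every $r>0$,*

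$$\Pr\big(S\in\mathcal L,\ |\mathcal L|\le r\big)\le\frac rM\Big(1+\frac{4N}m\Big)^{m/2}.$$

*In particular, returning $S$ with probability $\alpha$ requires*

$$N\ge\frac m4\Big((\alpha M)^{2/m}-1\Big).\tag{2}$$

By Theorem 1, such models exist for every $P$, and in them every answer other than $S$ is invalid. No observational distribution is favorable enough to avoid Eq. 2.

The theorem also describes how `Overlap` behaves in a smaller trial. Suppose that each cell has $n$ patients, and that cell $j$ has $y_j$ successes. With the uniform priors used by its authors and unlimited observational data, `Overlap` gives the validity of $T$ the posterior odds

$$O_T=\prod_{j=1}^m(n+1)\binom n{y_j}\psi_T(j)^{y_j}\big(1-\psi_T(j)\big)^{n-y_j}.$$

**Corollary 3.** *In the setting of Theorem 2, let $t,\eta>0$. With probability at least $1-\eta-\sqrt t\,(36/n)^{m/4}$, more than $\eta M(1+4n)^{-m/2}$ candidates have $O_T\ge t$.*

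For example, take exhaustive search with $m$ fixed, and let $n$ grow polynomially in $p$. In the models of Theorem 1, $2^{p-O(\log p)}$ invalid sets then receive posterior probability tending to one.

### 3.3 Attaining the Bound

No finite sample suffices for every $P$, because two candidates can have arbitrarily close adjusted means. We therefore start from an arbitrary distribution and perturb its main effects slightly.

Let $P_0$ be any positive distribution in which the probabilities

$$P_0(V_i=1\mid b,v_{-i}),\qquad P_0(X=1\mid b,v),\qquad P_0(Y=1\mid x,b,v)$$

all lie in $[c,1-c]$. Let $0<\sigma\le c/(2p)$, and draw coefficients $\beta_i$ and $\theta_{j,i}$ independently and uniformly from $[-\sigma,\sigma]$. Keep the distribution of the covariates, and set

$$\begin{aligned}P(X=1\mid b,v)&=P_0(X=1\mid b,v)+\sum_i\beta_iv_i,\\ P(Y=1\mid x,b,v)&=P_0(Y=1\mid x,b,v)+\sum_i\theta_{(x,b),i}\,v_i .\end{aligned}\tag{3}$$

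Eq. 3 concerns the observed regressions. The causal model behind them is unrestricted, and $P_0$ may contain interactions of any order.

**Algorithm 1: LargestMatch**

> **input:** $P$, $\mathcal F$, a level $\delta$, and a trial with $n$ patients per cell
> 1. Compute the vector $\hat\mu$ of outcome rates in the cells.
> 2. Set $\tau=\sqrt{\ln(2m/\delta)/(2n)}$.
> 3. Return a largest $T\in\mathcal F$ with $\|\psi_T-\hat\mu\|_\infty\le\tau$, if there is one.

Because the algorithm prefers large sets, it never has to reject a subset of the valid set. This lets us avoid a separation assumption on exponentially many subsets.

**Theorem 4.** *Fix $P_0$, $\mathcal F$, $S\in\mathcal F$ and $\delta\in(0,1)$, and put $\kappa=pm/(4c\sigma^2\delta)$. Draw $P$ by Eq. 3, and run the trial in any model that induces $P$ and in which $S$ is valid. If*

$$n\ge8\kappa^2\ln(2m/\delta)\,(M/\delta)^{2/m},$$

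*then Alg. 1 returns $S$ with probability at least $1-3\delta$ over the perturbation and the trial.*

For fixed $c,\delta$ and inverse-polynomial $\sigma$, this matches Eq. 2 up to a factor polynomial in $p$ and $m$. Taking $M=2$ shows that two given candidates can be compared with a polynomial sample. The exponential cost is therefore caused by the search.

Exact knowledge of $P$ is not essential. If every adjusted mean is estimated to within $\tau$, the same proof applies with tolerance $2\tau$ and four times as many patients.

### 3.4 Learning Nothing Below the Bound

Theorem 2 leaves room for gradual progress. A trial with $4^{0.9p/m}$ patients might carry $0.9p$ bits about $S$, enough to classify most covariates. The next result shows that this does not happen.

**Theorem 5.** *Let $p\to\infty$ with $c$ fixed, $\sigma\ge p^{-O(1)}$ and $m=o(p/\log p)$. Draw $P$ by Eq. 3 and, independently, a uniform $S\subseteq[p]$. Run the trial in any model that induces $P$ and in which $S$ is valid. If $N=o(4^{p/m})$, then for all base distributions, designs and estimators $\hat S$,*

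$$\mathbb E\,|\hat S\,\triangle\,S|\ge\big(\tfrac12-o(1)\big)p .$$

Tossing a coin for each covariate makes $p/2$ errors on average. Theorems 4 and 5 thus give an all-or-nothing transition: the best achievable performance moves from chance to exact recovery within a polynomial factor of $4^{p/m}$.

### 3.5 Computing the Set

A trial of polynomial size becomes sufficient when $m$ reaches the order of $p/\log p$. One might hope that a greedy search could then replace enumeration. We examine this in the *additive model*. Its $V_i$ are independent uniform signs, independent of the stratum, and

$$P(X=1\mid b,v)=\tfrac12+\sigma\sum_iv_i,\qquad P(Y=1\mid x,b,v)=\tfrac12+\sum_i\theta_{(x,b),i}\,v_i .\tag{4}$$

Here $\sigma\le1/(16p)$, $\theta$ is drawn as before, and the valid set $S\subseteq[p]$ is uniform and independent of $\theta$. Theorem 1(b) realizes every $S$ with a sparse graph.

By *random subset sum* we mean the following problem. We are given $p$ independent uniform $4p$-bit integers and the sum of a uniformly random subset of them, and must find a subset with that sum.

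**Theorem 6.** *Fix $0<\varepsilon\le1/5$. In the additive model, let $\sigma=1/(16p)$, $m=2\lfloor\varepsilon p/(2\log_2p)\rfloor$ and $n=2^{\lceil3p/m\rceil}$. The trial then has polynomial size.*

*(a) For fixed $\delta$, Alg. 1 returns $S$ with probability at least $1-\delta-o(1)$.*

*(b) Suppose that an algorithm, given $\theta$ and the trial, returns $S$ with probability at least $1/2$ in time $T(p)$. Then random subset sum can be solved with probability $1/2-o(1)$ in time $2^{\varepsilon p}\,T(p)\,\mathrm{poly}(p)$.*

We know of no subexponential algorithm for random subset sum at this density. If that problem requires time $2^{ap}$ for some $a>0$, then selection requires exponential time for every $\varepsilon<\min(a,1/5)$.

## 4 RELATED WORK

To our knowledge, the number of patients needed for this search has not been determined before. Our results connect three lines of work.

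**Selecting adjustment sets with a trial.** Triantafillou and Cooper (2021) rank adjustment sets by how well they predict experimental results. Triantafillou et al. (2023) develop this idea for conditional effects, and our setting and Eq. 1 come from their paper. Lelova et al. (2025) treat different populations and use a greedy search, with the same covariates in both data sets. The convergence theorems in the last two papers fix the number of covariates and concern sets that the trial records. Hussain et al. (2022) use a trial to falsify members of a given collection of observational estimators. We give finite-sample bounds in both directions for omitted covariates, with the number of candidates allowed to grow.

**Limits of validation.** Robins et al. (2003) show that faithfulness does not give uniform consistency, and Uhler et al. (2013) quantify how common near-violations are in Gaussian models. De Bartolomeis et al. (2024) address subgroup biases that cancel on average. Fawkes et al. (2025) show that a trial cannot validate an observational study without assumptions such as smoothness. The two impossibility results are worst-case statements over distributions. Our lower bound holds at each observational distribution, and is attained up to a polynomial factor at typical ones. That one data set can fit both a confounder and a collider is familiar from Simpson's paradox (Pearl, 2014). Our proof of Theorem 1(a) uses the response variables of Balke and Pearl (1994). Patel et al. (2015) document empirically how estimates vary across adjustment sets.

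**Thresholds in inference.** The form of Eq. 2, and its attainment by random coefficients, follow the geometric view of channel capacity in Shannon (1949). Lueker (1998) proves that random subset sums are exponentially dense. Reeves et al. (2019) establish an all-or-nothing transition for sparse Gaussian regression. Comparing two posterior draws, as we do for Theorem 5, is a standard device in that literature. Adjusted means are generally nonlinear in $S$, so the regression results do not apply directly. Lemmas 10 and 11 supply the required anti-concentration. Perturbing an arbitrary instance is the smoothed analysis of Spielman and Teng (2004). Random subset sum is studied as a hardness assumption by Impagliazzo and Naor (1996), and splitting its inputs into digits and carries is a standard technique.

## 5 EXAMPLES

**Numerical size of the bound.** Table 1 evaluates Eq. 2 for exhaustive search and success probability $1/2$.

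Table 1: Lower bounds on the number of trial patients, with $p$ omitted and $k$ recorded binary covariates.

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|---|
| $p=20$ | $2.6\times10^5$ | 724 | 52 | 17 |
| $p=40$ | $2.7\times10^{11}$ | $7.4\times10^5$ | 1,721 | 114 |
| $p=100$ | $3.1\times10^{29}$ | $7.9\times10^{14}$ | $5.6\times10^7$ | $2.1\times10^4$ |

**The exact order in the additive model.** Some polynomial factor in Theorem 4 is unavoidable. In the additive model we can identify it.

**Proposition 7.** *In the additive model, fix $m$ and $\delta$, let $p^{-O(1)}\le\sigma\le1/(16p)$, and put $N^*=4^{p/m}/(p\sigma^4)$. If $N/N^*\to\infty$, then Alg. 1 with equal allocation returns $S$ with probability at least $1-\delta-o(1)$. If $N/N^*\to0$, then every design and estimator has $\mathbb E|\hat S\triangle S|\ge(\frac12-o(1))p$.*

**The cost in prediction.** Failing to find $S$ can also spoil the predictions. We use the metric of Triantafillou et al. (2023): the log loss of a predictor minus that of the true post-intervention probabilities given all covariates. It is evaluated on new patients with $X$ uniformly randomized.

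Let $p$ be odd and let $\mathrm{maj}(v)$ be the sign of $\sum_iv_i$. Take independent uniform $V_i$, independent of the stratum, and

$$P_0(X=1\mid b,v)=\tfrac12,\qquad P_0(Y=1\mid x,b,v)=\tfrac12+\tfrac14(2x-1)\,\mathrm{maj}(v).$$

**Proposition 8.** *Under the conditions of Theorem 5, with this $P_0$, $\sigma=p^{-2}$ and the models $\mathcal M_S$, every predictor has expected excess log loss at least $1/(64\pi)-o(1)$.*

If the trial recorded all covariates, the progressive Bayesian mixture over the same $2^p$ models would have excess log loss at most $p\ln2/(N+1)$ (Yang and Barron, 1999). In this example, omitting the covariates turns a linear sample size into an exponential one.

## 6 CONCLUSIONS

A trial can check a few prespecified adjustment sets whose covariates it did not record. Searching among $M$ such sets costs a factor $M^{2/m}$, and more observational data cannot lower it. Agreement with a trial is therefore weak evidence for a set that was found by an extensive search. The bound suggests two remedies: shortening the candidate list with background knowledge, and recording covariates that modify the outcome regression.

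Our upper bound has limitations. It assumes that a valid candidate exists and contains the recorded covariates. It also perturbs the cells independently, and strata with identical regressions may help less. We have not optimized its polynomial factor, and Theorem 6 gives only conditional hardness. It remains open whether the search stays hard when $m$ lies between $p/\log p$ and $p$.

## A PROOFS

Section A.1 constructs the causal models, and Section A.2 bounds the information in a trial. Section A.3 shows that the perturbation spreads out the differences between adjusted means, which gives the upper bound. Section A.4 combines this with the information bound to prove Theorem 5. The last two sections treat the special models.

### A.1 Proof of Theorem 1

**(a)** Let $\mathbf Z=\mathbf V_b\cup\{V_i:i\in S\}$, and let $\mathbf W$ contain the remaining covariates. Introduce latent arrays $A=(A_z)$ and $C=(C_{x,z})$. All their entries are independent, with $A_z\sim P(X\mid z)$ and $C_{x,z}\sim P(Y\mid x,z)$. Draw $\mathbf Z$ from $P(\mathbf Z)$ independently of them. When $\mathbf Z=z$, set

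$$X=A_z,\qquad Y=C_{X,z},\qquad \mathbf W\sim P\big(\mathbf W\mid z,\ X=A_z,\ Y=C_{A_z,z}\big).$$

The mechanism of $\mathbf W$ reads only $\mathbf Z$, $A$ and $C$, so $\mathbf W$ is pre-treatment. Within $\mathbf Z$ and within $\mathbf W$, generate the variables in order, with all predecessors as parents. By the chain rule, this model $\mathcal M_S$ induces $P$.

Each $Z\in\mathbf Z$ lies on the path $X\leftarrow Z\to Y$, so every adjustment set contains it. Each $W\in\mathbf W$ is the collider of $X\leftarrow A\to W\leftarrow C\to Y$, so no adjustment set contains it. A backdoor path either starts with $X\leftarrow Z$, or starts with $X\leftarrow A\to W$. In the second case it has a collider in $\mathbf W$, and $\mathbf W$ has no descendant in $\mathbf Z$. Hence $\mathbf Z$ blocks all backdoor paths and is the only adjustment set.

All observed variables are adjacent in the ADMG, so it has no m-separations. Almost every $P$ has no conditional independences, since each one defines a proper algebraic subset of the simplex.

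For adjustment faithfulness, put $\phi_{\mathbf Z'}=\sum_{z'}P(Y=1\mid X=1,z')P(z')$ for any covariate set $\mathbf Z'$. Given two different sets, choose a covariate that belongs to just one of them. Their values of $\phi$ differ when that covariate is a confounder with nonzero bias and all other covariates are independent noise. The values are rational functions of $P$, so they differ almost everywhere. If the adjustment formula holds for $\mathbf Z'$ in $\mathcal M_S$, averaging over strata gives $\phi_{\mathbf Z'}=\phi_{\mathbf Z}$. For almost every $P$, this forces $\mathbf Z'=\mathbf Z$.

We will also need the post-intervention regression of $\mathcal M_S$. Given $\mathbf Z=z$ and $A_z\ne x$, the entry $C_{x,z}$ is independent of $\mathbf W$. Splitting on whether $A_z=x$ therefore gives

$$\begin{aligned}f^S(x,b,v)&:=P(Y=1\mid do(x),b,v)\\&=P(x\mid b,v)\,P(Y=1\mid x,b,v)+P(1-x\mid b,v)\,P(Y=1\mid x,b,v_S).\end{aligned}\tag{5}$$

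**(b)** For $i\notin S$, let $A_i,C_i$ be independent latent variables, uniform on $\{-2,2\}$. Let $V_i$ equal $A_i/2$ or $C_i/2$ according to a fair coin. For $i\in S$, let $V_i$ be a uniform sign and write $A_i=C_i=V_i$. Given $V=v$, the pairs $(A_i,C_i)$ are independent, and

$$\mathbb E[A_i\mid v]=\mathbb E[C_i\mid v]=v_i,\qquad \mathbb E[A_iC_i\mid v]=\mathbf 1\{i\in S\}.$$

Identify functions of $v$ with multilinear polynomials, and define $(e\star h)(v)=\mathbb E[e(A)h(C)\mid v]$. By the display, $\star$ is polynomial multiplication under the rule $v_i^2=\mathbf 1\{i\in S\}$. The norm $\|\cdot\|_*$ is submultiplicative for both $\star$ and the pointwise product. It also bounds the absolute value of a polynomial on $[-2,2]^p$.

Fix $x,b$, and write $e=P(x\mid b,\cdot)$ and $g=P(Y=1\mid x,b,\cdot)$. Since $\|e-\frac12\|_*\le\frac14$, the geometric series gives a $\star$-inverse $\bar e$ of $e$ with $\|\bar e\|_*\le4$. Put

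$$h=\tfrac12+\bar e\star\big(e\cdot(g-\tfrac12)\big).$$

Then $e\star h=eg$, and $\|h-\frac12\|_*<4\cdot\frac34\cdot\frac16=\frac12$.

In stratum $b$, let $X=x$ with probability $e(A)$. Given $X=x$, let $Y=1$ with probability $h(C)$. These numbers lie in $(0,1)$, and the two treatment probabilities sum to one. Given $(b,v)$, the event $X=x$ has probability $e(v)$. The event $\{X=x,Y=1\}$ has probability $(e\star h)(v)=e(v)g(v)$. Thus the model induces $P$ and has the stated graph. □

### A.2 Proofs of Theorem 2 and Corollary 3

Write $L_\mu(D)$ for the probability of the trial record $D$ when the cell means are $\mu$, and put $L_S=L_{\psi_S}$.

**Lemma 9.** *For any design with at most $N$ patients, there is a distribution $R$ on records such that $L_\mu(D)\le(1+4N/m)^{m/2}R(D)$ for all $\mu$ and $D$.*

*Proof.* If cell $j$ has $n_j$ patients and $y_j$ successes, then

$$L_\mu(D)=d(D)\prod_j\mu_j^{y_j}(1-\mu_j)^{n_j-y_j},$$

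where the design factor $d(D)$ does not depend on $\mu$. Let $R$ be the average of $L_\mu$ over independent $\mathrm{Beta}(\frac12,\frac12)$ coordinates.

We use the following bound for the Krichevsky–Trofimov estimator (Willems et al., 1995, Lemma 1). For $n\ge1$, the $\mathrm{Beta}(\frac12,\frac12)$ average of $u^y(1-u)^{n-y}$ is at least $1/(2\sqrt n)$ times its maximum over $u$. It follows that $L_\mu\le R\prod_j\sqrt{1+4n_j}$, which also covers empty cells. The arithmetic–geometric mean inequality completes the proof. □

*Proof of Theorem 2.* Condition on the method's internal randomness. The probability in the theorem is

$$\frac1M\sum_{D:\,|\mathcal L(D)|\le r}\ \sum_{S\in\mathcal L(D)}L_S(D)\le\frac rM\Big(1+\frac{4N}m\Big)^{m/2}\sum_DR(D).$$

The last sum is one. Taking $r=1$ gives Eq. 2. □

*Proof of Corollary 3.* Let $\pi_y$ be the $\mathrm{Binomial}(n,u)$ probabilities, and put $w_y=1+4(y-nu)^2/n$. Then $\sum_y\pi_yw_y\le2$. The sum of a unimodal function over the integers is at most its maximum plus its integral, so $\sum_y1/w_y\le1+\pi\sqrt n/2$. By Cauchy–Schwarz,

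$$\Big(\sum_y\sqrt{\pi_y}\Big)^2\le2+\pi\sqrt n\le6\sqrt n .$$

Each cell contributes a factor $\sum_y\sqrt{\pi_y/(n+1)}$ to $\mathbb E\,O_S^{-1/2}$. Hence $\mathbb E\,O_S^{-1/2}\le(36/n)^{m/4}$, and Markov's inequality gives $\Pr(O_S<t)\le\sqrt t\,(36/n)^{m/4}$.

Let $\mathcal L=\{T\in\mathcal F:O_T\ge t\}$ and $r=\eta M(1+4n)^{-m/2}$. By Theorem 2, $\Pr(|\mathcal L|\le r)\le\Pr(S\notin\mathcal L)+\eta$. □

### A.3 Proof of Theorem 4

For $i\notin S$, define the imbalance of $V_i$ that remains after adjusting for $S$:

$$I_{S,i}(x,b)=\sum_{v_S}P(v_S\mid b)\,\mathbb E[V_i\mid x,b,v_S]-\mathbb E[V_i\mid b].$$

Call $S$ *$\gamma$-good* if $|I_{S,i}(j)|\ge\gamma$ for all $i\notin S$ and all cells $j$. This property depends on $\beta$ but not on $\theta$.

**Lemma 10.** *Under Eq. 3, a fixed $S$ fails to be $\gamma$-good with probability at most $pm\gamma/(2c\sigma)$.*

*Proof.* Fix $i\notin S$, $b$ and $v_S$, and put

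$$u=\mathbb E[V_i\mid b,v_S],\qquad e=P(X=1\mid b,v_S),\qquad a=\mathbb E[V_iX\mid b,v_S].$$

The assumption on $P_0$ gives $|u|\le1-2c$. By Eq. 3, $\partial e/\partial\beta_i=u$ and $\partial a/\partial\beta_i=1$. Since $|a/e|\le1$ and $e\le1$,

$$\frac{\partial}{\partial\beta_i}\mathbb E[V_i\mid X=1,b,v_S]=\frac{\partial}{\partial\beta_i}\frac ae=\frac{1-ua/e}{e}\ge2c .$$

For $X=0$, the same calculation gives a derivative of at most $-2c$.

The covariate distribution does not depend on $\beta$. So $I_{S,i}(x,b)$ is monotone in $\beta_i$, with slope at least $2c$ in absolute value. Given the other coefficients, $|I_{S,i}(x,b)|<\gamma$ confines $\beta_i$ to an interval of length at most $\gamma/c$. This has probability at most $\gamma/(2c\sigma)$. Take a union bound over $i$ and the cells. □

**Lemma 11.** *Condition on $\beta$. If $S$ is $\gamma$-good and $T\not\subseteq S$, then the $m$ coordinates of $\psi_T-\psi_S$ are independent, and each has a density bounded by $1/(2\sigma\gamma)$.*

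*Proof.* By Eqs. 1 and 3, the coordinate $j=(x,b)$ of $\psi_S$ is an affine function of the row $\theta_{j,\cdot}$ alone. This gives independence. The coefficient of $\theta_{j,i}$ is $\sum_{v_S}P(v_S\mid b)\,\mathbb E[V_i\mid x,b,v_S]$, which equals $\mathbb E[V_i\mid b]$ when $i\in S$.

Choose $i\in T\setminus S$. The coefficient of $\theta_{j,i}$ in $\psi_T(j)-\psi_S(j)$ is then $-I_{S,i}(j)$. Given the rest of the row, this coordinate is uniform on an interval of length at least $2\sigma\gamma$. □

*Proof of Theorem 4.* By Hoeffding's inequality, $\|\hat\mu-\psi_S\|_\infty\le\tau$ with probability at least $1-\delta$. On this event, Alg. 1 returns $S$ unless some $T\not\subseteq S$ also passes its test. Such a $T$ has $\|\psi_T-\psi_S\|_\infty\le2\tau$. Conditionally on $\beta$, therefore,

$$\Pr(\text{error})\le\delta+\sum_{T\in\mathcal F,\ T\not\subseteq S}\Pr\big(\|\psi_T-\psi_S\|_\infty\le2\tau\big).\tag{6}$$

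Take $\gamma=2c\sigma\delta/(pm)$, so that $1/(2\sigma\gamma)=\kappa$. By Lemma 10, $S$ is $\gamma$-good with probability at least $1-\delta$. When it is, Lemma 11 bounds the sum in Eq. 6 by $M(4\tau\kappa)^m$. The condition on $n$ makes this at most $\delta$. □

### A.4 Proof of Theorem 5

Any design with at most $N\ge1$ patients can be simulated from a table $D$ containing $N$ independent outcomes for each cell. We give the method this whole table. Let $S'$ be a fresh draw from the posterior of $S$ given $(P,D)$. Let $s,s'\in\{-1,1\}^p$ be the sign vectors of $S,S'$.

**Lemma 12.** *Suppose that $S$ is $\gamma$-good with probability at least $1-\delta$, and put $\kappa=1/(2\sigma\gamma)$. Suppose also that for each $P$ there is a distribution $R$ on tables such that $L_T\le KR$ for all but a fraction $\delta$ of the sets $T$. Then for every $\eta>0$,*

$$\Pr\big(\langle s,s'\rangle\ge\eta p\big)\le5\delta+\frac K\delta\Big[2^{-p}+\big(\kappa\sqrt{2\pi/N}\big)^me^{-\eta^2p/2}\Big].$$

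*Proof.* Put $\bar L=2^{-p}\sum_TL_T$. Given $P$, the table has distribution $\bar L$, so $\Pr(\bar L(D)<\delta R(D))\le\delta$. Also, $(P,S')$ has the same distribution as $(P,S)$. Outside an event of probability $5\delta$, we therefore have $\bar L(D)\ge\delta R(D)$, and both $S$ and $S'$ are $\gamma$-good and satisfy the likelihood bound.

Given $P$, a triple $(S,S',D)$ with these properties has probability

$$4^{-p}\,\frac{L_S(D)L_{S'}(D)}{\bar L(D)}\le4^{-p}\,\frac K\delta\sqrt{L_S(D)L_{S'}(D)} .$$

For $u,u'\in[0,1]$ we have $\big(\sqrt{uu'}+\sqrt{(1-u)(1-u')}\big)^2\le1-(u-u')^2$. Multiplying over the entries of the table gives

$$\sum_D\sqrt{L_S(D)L_{S'}(D)}\le\exp\big(-N\|\psi_S-\psi_{S'}\|_2^2/2\big).$$

We now sum this bound over all pairs of $\gamma$-good sets with $\langle s,s'\rangle\ge\eta p$, and average over $\theta$ with $\beta$ fixed. Each of the at most $2^p$ diagonal pairs contributes one. In any other pair, one set is not contained in the other. Lemma 11 then bounds the expected exponential by $(\kappa\sqrt{2\pi/N})^m$. By Hoeffding's inequality, there are at most $4^pe^{-\eta^2p/2}$ such pairs. □

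*Proof of Theorem 5.* Fix $\delta,\eta\in(0,1)$, and take $\gamma,\kappa$ as in the proof of Theorem 4. Lemma 10, and Lemma 9 with $mN$ patients, give the hypotheses of Lemma 12 with $K=(5N)^{m/2}$. Now

$$K2^{-p}=\big(5N/4^{p/m}\big)^{m/2}\to0,\qquad K\big(\kappa\sqrt{2\pi/N}\big)^m\le(6\kappa)^m=e^{O(m\log p)}=e^{o(p)} .$$

Thus $\limsup\Pr(\langle s,s'\rangle\ge\eta p)\le5\delta$.

Put $\bar s=\mathbb E[s\mid P,D]$. The vectors $s$ and $s'$ are conditionally independent with mean $\bar s$. Since $\delta$ and $\eta$ were arbitrary,

$$\mathbb E\|\bar s\|_2^2=\mathbb E\langle s,s'\rangle=o(p).\tag{7}$$

For any estimator with sign vector $\hat s$, Cauchy–Schwarz gives

$$\mathbb E\langle\hat s,s\rangle=\mathbb E\langle\hat s,\bar s\rangle\le\sqrt{p\,\mathbb E\|\bar s\|_2^2}=o(p).$$

The result follows from $|\hat S\triangle S|=(p-\langle\hat s,s\rangle)/2$. □

### A.5 Proofs for the Additive Model

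Under Eq. 4, for $i\notin S$,

$$\mathbb E[V_i\mid x,b,v_S]=\frac{(2x-1)\sigma}{\frac12+(2x-1)\sigma\sum_{l\in S}v_l}.$$

Averaging over $v_S$, and pairing $v_S$ with $-v_S$, gives

$$\psi_S(x,b)=\tfrac12+(2x-1)\rho_{|S|}\sum_{i\notin S}\theta_{(x,b),i},\qquad \rho_k=\mathbb E\,\frac{2\sigma}{1-4\sigma^2(V_1+\dots+V_k)^2}.\tag{8}$$

Since $1\le1/(1-u)\le1+2u$ on $[0,\frac12]$, we have $2\sigma\le\rho_k\le2\sigma+16p\sigma^3$. Every set is therefore $2\sigma$-good. Lemmas 11 and 12 and Eq. 6 apply with $\beta_i=\sigma$ and $\kappa=1/(4\sigma^2)$.

*Proof of Theorem 6.* The choice of $m$ gives $p^{1/\varepsilon}\le2^{p/m}=O(p^{1/\varepsilon})$. Hence $n$ is polynomial in $p$, and $2^{p/m}\ge p^5$.

**(a)** Here $\kappa=64p^2$ and $\tau=O(2^{-3p/(2m)}\sqrt{\log p})$. The sum in Eq. 6 is at most

$$\big(4\tau\kappa\,2^{p/m}\big)^m=\Big(O\big(\sqrt{(\log p)/p}\big)\Big)^m\to0 .$$

**(b)** Let the subset-sum instance be $a_1,\dots,a_p$, with target $t=\sum_{i\in J}a_i$. Put $Q=2^{\lfloor4p/m\rfloor}$. Let $d_{1,i},\dots,d_{m,i}$ be the lowest $m$ base-$Q$ digits of $a_i$. These digits are independent and uniform. Draw independent uniform $u_{j,i}\in[0,1]$, generating their bits as they are read, and set

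$$\theta_{j,i}=\sigma\Big(\frac{2(d_{j,i}+u_{j,i})}{Q}-1\Big).$$

Then $\theta$ and $S=[p]\setminus J$ have exactly the distribution of the additive model.

Write $t_j$ for the digits of $t$, and $z_j$ for the carries in the addition, with $z_0=0$. By induction, $z_j\in\{0,\dots,p-1\}$, and

$$\sum_{i\in J}d_{j,i}=t_j+Qz_j-z_{j-1}.$$

Enumerate the carries and the size $|J|$. There are at most $(p+1)p^m\le(p+1)2^{\varepsilon p}$ possibilities. For each one, compute approximate cell means from Eq. 8 by dropping the terms $u_{j,i}$, and clip them to $[0,1]$. The number $\rho_k$ is a binomial average with $k+1$ terms, so this takes polynomial time. Simulate a trial with these means and run the algorithm for $T(p)$ steps. Then check whether the complement of its output has sum $t$.

For the correct guess, each simulated mean is within $2\sigma p\rho_{|S|}/Q\le1/Q$ of the true one. The total variation distance between the simulated and true trials is thus at most $mn/Q\le4m2^{-p/m}=o(1)$. That run returns $S$ with probability at least $1/2-o(1)$. □

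*Proof of Proposition 7.* Suppose that $|S\triangle T|=d\ge1$. By Eq. 8, each coordinate of $\psi_T-\psi_S$ is a linear combination of independent uniform variables, with at least $d$ coefficients of absolute value at least $2\sigma$. It is therefore log-concave, with variance at least $d\sigma^4$.

A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). The coordinates are independent, so the sum in Eq. 6 is at most

$$\sum_{d=1}^p\binom pd\Big(\frac{4\tau}{\sigma^2\sqrt d}\Big)^m=O\Big(2^p\Big(\frac{\tau}{\sigma^2\sqrt p}\Big)^m\Big)=O\big((N^*/N)^{m/2}\big).$$

Here we used that $m$ is fixed, and that the sets with $d<p/4$ form an exponentially small fraction. This proves the first claim.

For the second, fix $\theta$ and any $\delta\in(0,1)$. Over uniform $S$, the sum $\sum_{i\notin S}\theta_{j,i}$ has variance at most $p\sigma^2/4$. Replacing $\rho_{|S|}$ by $2\sigma$ in Eq. 8 changes $\psi_S(j)$ by at most $16p^2\sigma^4\le\sigma^2$. By Chebyshev's inequality, all but a fraction $\delta$ of the vectors $\psi_S$ lie in a box inside $[\frac14,\frac34]^m$ with sides at most $w=O(\sigma^2\sqrt p)$. The implied constant depends only on $m$ and $\delta$.

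Let $\ell_u$ be the likelihood of the $N$ outcomes of one cell with mean $u$. By Cauchy–Schwarz and the Bernoulli Fisher information,

$$\sum_D|\partial_u\ell_u(D)|\le\sqrt{\frac{N}{u(1-u)}}\le3\sqrt N\qquad\text{for }u\in[\tfrac14,\tfrac34].$$

Integrating along one side of the box gives $\sum_D\sup_u\ell_u(D)\le1+3w\sqrt N$. Take $R$ proportional to the supremum of $L_\mu$ over the box. Then Lemma 12 applies with $K=(1+3w\sqrt N)^m$.

If $N=o(N^*)$, then $K2^{-p}\to0$, while $K(\kappa\sqrt{2\pi/N})^m$ is polynomially bounded in $p$. Eq. 7 follows, and we conclude as in Theorem 5. □

### A.6 Proof of Proposition 8

Let $\|\cdot\|$ be the $L^2$ norm over a new randomized patient, and let $\hat f$ be any predictor. By Pinsker's inequality, its expected excess log loss is at least $2\,\mathbb E\|\hat f-f^S\|^2$. The posterior mean minimizes this squared error, and $S,S'$ are independent posterior draws. Therefore

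$$2\,\mathbb E\|\hat f-f^S\|^2\ge\mathbb E\|f^S-f^{S'}\|^2 .$$

The perturbation changes each conditional probability in Eq. 5 by $O(p\sigma)=O(1/p)$, uniformly in $S$. Hence

$$f^S-f^{S'}=\frac{2x-1}{8}\Big(\mathbb E[\mathrm{maj}\mid v_S]-\mathbb E[\mathrm{maj}\mid v_{S'}]\Big)+O(1/p).$$

The coefficient of $v_i$ in $\mathbb E[\mathrm{maj}\mid v_S]$ is zero for $i\notin S$. For $i\in S$ it is

$$a_p=2^{-(p-1)}\binom{p-1}{(p-1)/2}\sim\sqrt{\frac2{\pi p}} .$$

By Parseval's identity, $\|f^S-f^{S'}\|^2\ge a_p^2|S\triangle S'|/64-O(1/p)$. Eq. 7 gives $\mathbb E|S\triangle S'|=(\frac12-o(1))p$. The expected excess log loss is therefore at least $1/(64\pi)-o(1)$. □
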